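# Smooth Functions for Which SUPPORT Regression Trees Are Not Uniformly Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chaudhuri, Huang, Loh and Yao (1994) introduced the SUPPORT regression tree, which chooses its splits by testing the signs of least squares residuals. They proved uniform consistency under conditions on the partition, but did not show that the algorithm meets these conditions. We prove that it need not, even with uniformly distributed regressors and standard normal errors. For any number $K\ge2$ of regressors and any $\alpha\in(0,1)$, we construct an infinitely differentiable function for which, with probability tending to one, the maximum error stays bounded away from zero and the integrated squared error is at least $n^{-\alpha}$. The bounds hold simultaneously for all stopping and pruning rules and all polynomials of a prescribed degree in the terminal nodes. For $K=2$ they also hold after smoothing with the original weights, if each side of a node is extended by a fixed fraction $\tau<1/2$ at both ends. For $K\ge3$, uniform consistency of the unsmoothed estimate fails on a nonempty open subset of $C^1$, and hence for some polynomials. For $K=1$ a suitable node size restores it.

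**Key words and phrases:** Consistency, lower bounds, percolation, recursive partitioning, residual signs, tree-structured regression.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(\boldsymbol X,Y)$, where

$$Y=g(\boldsymbol X)+\varepsilon,\qquad \boldsymbol X\text{ is uniform on }\mathcal X=[-1,1]^K,\tag{1}$$

and $\varepsilon$ is standard normal and independent of $\boldsymbol X$. The SUPPORT method of Chaudhuri, Huang, Loh and Yao (1994) estimates $g$ by recursive partitioning. In each node it fits a polynomial, groups the cases by the signs of their residuals, and cuts the regressor along which the two groups differ most significantly. Selection by residual signs was later carried into GUIDE (Loh (2002)).

Chaudhuri et al. prove that piecewise-polynomial least squares is uniformly consistent on partitions with small Taylor remainders, enough cases per node and well-conditioned designs. They point out that this result is not tied to their algorithm, and they name cross-validation as the main obstacle to closing the gap. We show that no stopping rule can close it. Under model (1), with polynomial degrees held fixed, we obtain the following.

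1. For $K\ge2$ there are infinitely differentiable functions for which no sequence of SUPPORT trees is uniformly consistent. The function can be chosen to make the exponent of convergence of the integrated squared error as small as we please. For $K=2$, the original smoothing step with enlargement factor $\tau<1/2$ does not help.
2. For $K\ge3$ the unsmoothed estimate fails to be uniformly consistent on an open set of functions. No assumption that $g$ is generic can therefore remove the difficulty.
3. For $K=1$, stopping at a suitable node size gives uniform consistency for every sufficiently differentiable $g$. The same is true for all $K$ if only long sides may be cut.

Several negative results are known for other trees. Cattaneo, Klusowski and Tian (2022) and Cattaneo, Klusowski and Yu (2025) show that the maximum error of CART (Breiman, Friedman, Olshen and Stone (1984)) and of causal trees can decrease more slowly than any power of $n$, or not at all. The cause there is the variance in small nodes made by end cuts, and the integrated error can remain small. Our bounds concern approximation error, arise from nearly central cuts, and apply to the integrated error as well.

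Biau, Devroye and Lugosi (2008) obtain inconsistency of greedy forests from a specially constructed distribution of the regressors. The bounds of Tan, Klusowski and Balasubramanian (2024) use a growing number of binary regressors. Those of Tan, Agarwal and Yu (2021) concern constant fits, and those of Xu, Cai and Tan (2026) concern one stopping rule. Bettinger, Portier and Saumard (2026) show that random splits produce elongated nodes and suboptimal rates. For residual signs, Schlosser, Hothorn and Zeileis (2019) document losses of power by simulation. We know of no earlier result that gives an arbitrarily small exponent for the integrated error of a standard tree algorithm in a fixed dimension, with a fixed smooth function, uniform design and optimal pruning.

Lack of power alone does not explain our examples. If no test has power, one expects the relevant regressor to be chosen by chance after a few splits. We make that chance arbitrarily small, because the sampling error of the least squares fit can inflate the statistics of the *irrelevant* regressors without comparably inflating those of the relevant one. The influence of estimated parameters on null distributions is classical (Randles (1982)), and Loh (2002) noted that fitting a regressor changes its chance of selection. The remaining difficulty is that every level of the tree reuses the same data. We handle it by a percolation argument that follows the tree down to nodes of bounded sample size.

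Section 2 describes the algorithm, Section 3 constructs the examples, and Section 4 states the theorems. Section 5 contains some remarks, and the proofs are in the Appendix.

## 2. The Algorithm and Its Estimates

Fix integers $r\ge m\ge1$ and $p\ge0$, and a number $0<\tau<1/2$. Let $\mathcal P_m$ be the space of polynomials of total degree at most $m$.

### 2.1. Split selection

A node is split in four steps. The original description has $m=1$.

1. *Fit.* Fit a member of $\mathcal P_m$ to the cases in the node by least squares.
2. *Classes.* Put the cases with nonnegative residuals in class 1 and the others in class 2.
3. *Tests.* For each regressor, compute two pooled two-sample $t$-statistics. The first compares the values of the regressor in the two classes. The second compares their absolute deviations from the class means (Levene (1960)).
4. *Cut.* Select the regressor with the largest absolute statistic, taking the smallest index in a tie. Cut it halfway between its two class means.

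All the statistics have the same degrees of freedom, so step 4 selects the smallest two-sided $P$-value. The rule is unaffected by shifting or rescaling individual regressors. If the fit is not unique or a statistic is undefined, we allow any coordinate split that leaves a case on each side. Almost surely, therefore, every node contains a case.

### 2.2. Stopping and smoothing

A *SUPPORT tree* is any tree grown from $\mathcal X$ with these splits. The decisions to stop are arbitrary, and may depend on the data, on further randomization and on $g$. This includes look-ahead cross-validation with any tuning parameters, and every form of pruning.

Attach to each terminal node $t$ an arbitrary polynomial $\hat g_t\in\mathcal P_r$. The *unsmoothed* estimate equals $\hat g_t$ on $t$. The *smoothed* estimate is

$$\hat g(\boldsymbol x)=\sum_tH(\boldsymbol x,t)\hat g_t(\boldsymbol x)\Big/\sum_tH(\boldsymbol x,t),\tag{2}$$

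where $H(\boldsymbol x,t)$ is a product of univariate weights, one for each side of $t$. A side of length $l$ is extended by $\tau l$ at both ends to an interval $(a',b')$. Its weight vanishes outside this interval, and inside it is proportional to

$$\{(x-a')(b'-x)\}^{p+1}\qquad\text{or}\qquad\exp\big[-\tau l\{(x-a')^{-1}+(b'-x)^{-1}\}\big].$$

These are the two families of Chaudhuri et al., who recommend $\tau=0.25$ or $0.35$.

## 3. Examples

Let $K\ge2$. Write $d=K-1$ and $\boldsymbol X=(U,\boldsymbol Z)$, with $\boldsymbol Z\in Q=[-1,1]^d$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\Pi$ be the orthogonal projection of $L^2(\mathcal X)$ on $\mathcal P_m$. Put $\langle x\rangle=|x|-1/2$, and let $\Psi$ consist of the $2K$ functions $u,\langle u\rangle,z_k,\langle z_k\rangle$. The tests of Section 2.1 are governed by the covariances of these functions with the class indicator.

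### 3.1. A function of one regressor

Let $\omega_0(u)=e^{-1/\{u(1-u)\}}\sin(1/u)$ on $(0,1)$, and let it be zero elsewhere. Following the sign pattern of Prouhet (1851), put

$$\omega_{i+1}(u)=\omega_i(2u)-\omega_i(2u-1),\qquad\omega=\omega_{m+1}.$$

If $F$ is odd and continuous and $P$ is a polynomial, then

$$\int P(u)F(\omega_{i+1}(u))\,du=\tfrac12\int\{P(u/2)-P((u+1)/2)\}F(\omega_i(u))\,du.$$

Each step lowers the degree, so $\int P\,F(\omega)=0$ whenever $P$ has degree at most $m$. The function $\omega$ is infinitely differentiable, is nonzero almost everywhere on $(0,1)$, and changes sign infinitely often. Let $\omega_I$ be its affine copy on an interval $I$. For $0<b<1/4$ and $\Gamma>0$, define

$$g_0(u)=\Gamma^2\omega_{(0,b)}(|u|)+\Gamma\big\{\omega_{(b,\,1/2-b)}(|u|)+\omega_{(1/2+b,\,1)}(|u|)\big\}.\tag{3}$$

Taking $F$ to be the identity, and then $F(x)=\Phi(ax)-1/2$, gives

$$\Pi g_0=0,\qquad E\Phi(g_0)=1/2,\qquad E\{\psi\,\Phi(g_0)\}=0\quad(\psi\in\Psi).\tag{4}$$

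Thus none of the tests has a signal. Their noise levels, however, are very unequal. Lemma 2 in the Appendix shows that the sample covariance for $\psi$ has influence function

$$f_\psi(\boldsymbol x,y)=\psi(\boldsymbol x)\big(1\{y\ge0\}-\tfrac12\big)-y\,\Pi[\psi\phi(g_0)](\boldsymbol x).\tag{5}$$

Let $\sigma^2(\psi)=Ef_\psi^2$ under $g=g_0$. By symmetry, $\sigma(z_k)$ does not depend on $k$.

**Lemma 1.** *For every $R>0$ there are $b$ and $\Gamma$ such that $\sigma(z_k)\ge R\{1+\sigma(u)+\sigma(\langle u\rangle)\}$.*

The error of the fit comes mainly from the large responses near $u=0$, while the signs that it can reverse lie mainly near $u=\pm1/2$. Responses near $u=0$ tilt the fit along $\boldsymbol z$ but hardly along $u$. Reversals near $u=\pm1/2$ are invisible to Levene's test for $U$, because $\langle\pm1/2\rangle=0$.

### 3.2. Adding a weak dependence on the other regressors

Choose an even, infinitely differentiable $v$ supported in $(-b/2,b/2)$, with $\int u^jv=0$ for $j\le m$ and $\int v^3\ne0$. A central difference of order $2k>m$ of a narrow, even, nonnegative bump will do. Indeed, when the translates have disjoint supports, $\int v^3$ is a nonzero multiple of Dixon's sum $\sum_j(-1)^j\binom{2k}j^3=(-1)^k(3k)!/(k!)^3$.

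Let $F_v(a)=\frac12\int\{\Phi(av(u))-\frac12\}\,du$. Its first two derivatives vanish at zero and its third does not, so $F_v'(a_0)\ne0$ for all small $a_0\ne0$. Let $u_1,\dots,u_4$ be the points $\pm1/2\pm b/2$. For small $\gamma,\eta\ge0$, define smooth functions $a_i(\boldsymbol z)$ near $a_0$ by

$$F_v(a_i(\boldsymbol z))=F_v(a_0)+\frac{3\gamma}2\sum_kz_k+\frac\eta2\,\mathrm{sgn}(u_i)\,z_1+\frac\eta{2b}\,\mathrm{sgn}\langle u_i\rangle\,z_2 .$$

When $d=1$, we take $\eta=0$ and omit the terms containing it. Put

$$g_1(u,\boldsymbol z)=g_0(u)+\sum_{i=1}^4a_i(\boldsymbol z)\,v(u-u_i).$$

The four bumps have disjoint supports, on which $g_0$ vanishes. For every $\boldsymbol z$, the function $g_1(\cdot,\boldsymbol z)$ is orthogonal to the polynomials of degree at most $m$. Since $v$ is even,

$$E\Phi(g_1(U,\boldsymbol z))=\text{const}+6\gamma\sum_kz_k,\qquad E\big\{(U,\langle U\rangle)\,\Phi(g_1(U,\boldsymbol z))\big\}=\eta\,(z_1,z_2).\tag{6}$$

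We can make $\|g_1-g_0\|_\infty$ as small as we wish by choosing $a_0$, and then $\gamma$ and $\eta$, small.

The term in $\gamma$ draws the early splits to $\boldsymbol Z$. The term in $\eta$ makes the two signals for $U$ vanish transversally, so that a common zero survives any small change in $g$.

## 4. Large-Sample Results

Let $\mathcal E_n$ be the set of all unsmoothed estimates built on SUPPORT trees. When $K=2$, include the smoothed estimates (2) as well. Define

$$\mathrm{SUP}_n=\inf_{\hat g\in\mathcal E_n}\|\hat g-g\|_\infty,\qquad\mathrm{ISE}_n=\inf_{\hat g\in\mathcal E_n}2^{-K}\int_{\mathcal X}(\hat g-g)^2 .$$

These are the errors of an oracle who knows $g$ and chooses both the size of the tree and the polynomials.

**Theorem 1.** *Assume model* (1) *with $K\ge2$, fix $m,r,p,\tau$ as in Section 2, and let $0<\alpha<1$. There are an infinitely differentiable $g$ and a constant $c>0$, neither depending on $n$, such that*

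$$\Pr\big(\mathrm{SUP}_n\ge c\ \text{ and }\ \mathrm{ISE}_n\ge n^{-\alpha}\big)\to1 .$$

*There is also an infinitely differentiable function of the first regressor alone for which the lower limit of this probability is at least $1-\alpha$.*

The functions in Theorem 1 satisfy exact orthogonality relations. With one more regressor, no exact relation is needed.

**Theorem 2.** *In the same setting, let $K\ge3$. There are a nonempty open set $\mathcal O\subset C^1(\mathcal X)$ and a constant $c>0$ such that, for every $g\in\mathcal O$,*

$$\liminf_{n\to\infty}\Pr\big(\mathrm{SUP}_n\ge c\ \text{ and }\ \mathrm{ISE}_n\ge n^{-2/(K+1)-\alpha}\big)\ge1-\alpha .$$

Polynomials are dense in $C^1(\mathcal X)$, so $\mathcal O$ contains polynomials. For small $\alpha$, the rate in Theorem 2 is slower than the rate $n^{-4/(K+4)}$ that is attainable for all twice continuously differentiable functions (Stone (1982)).

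We now recall Theorem 1 of Chaudhuri et al., as it applies to partitions into boxes under model (1) with $g\in C^m(\mathcal X)$. Let $\delta(t)$, $N_t$ and $\bar{\boldsymbol X}_t$ be the diameter, sample size and mean regressor vector of a terminal node $t$. Suppose that the following hold in probability, uniformly in $t$.

(a) The remainder of the Taylor expansion of $g$ of order $m$ about $\bar{\boldsymbol X}_t$ is $o(\delta(t)^m)$ on $t$.

(b) $\delta(t)^{2m}N_t/\log n\to\infty$.

(c) The averaged sample Gram matrix of the monomials of degree at most $m$ in $(\boldsymbol X-\bar{\boldsymbol X}_t)/\delta(t)$ has its eigenvalues bounded away from zero.

Then the least squares pieces of degree $m$ estimate $g$ and its derivatives up to order $m$ uniformly consistently. Their further condition (d), on exponential moments, holds for normal errors.

Taking $\hat g_t$ to be the Taylor polynomial in our Theorem 1 shows that Condition (a) can fail under every stopping rule. The next result shows that variable selection is the only cause, and that $K=2$ is the smallest dimension in which this happens. The restriction it imposes is a form of the shape constraint of Bettinger et al. (2026), and is vacuous when $K=1$.

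**Theorem 3.** *Assume model* (1) *with $K\ge1$ and $g\in C^m(\mathcal X)$. Restrict step 4 to regressors whose side is at least half as long as the longest side of the node. Split exactly those nodes with more than $k_n$ cases, where $k_n/n\to0$ and $(k_n/n)^{2m/K}k_n/\log n\to\infty$. Then Conditions* (a) *through* (c) *hold.*

## 5. Concluding Remarks

1. Uniform consistency of the unmodified algorithm cannot follow from smoothness of $g$ and regularity of the design and errors when $K\ge2$. Nor can any polynomial rate for the integrated error whose exponent depends only on the dimension and the order of differentiability.
2. The function in Theorem 1 depends on $\alpha$. We do not claim that the integrated error fails to converge, or that one function defeats all polynomial rates. The constants are not optimized, and the results are asymptotic.
3. The infinitely many sign changes of $g_0$ serve only to cover trees that split very small nodes. The proof supplies a constant $N_0$ such that, if nodes with at most $N_0$ cases are never split, the estimate is a single polynomial in $u$ along each of the lines that carry the lower bound.
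4. The argument relies on cuts being nearly central. It does not cover methods such as GUIDE when they optimize the cut-point, and it does not cover smoothed estimates for $K\ge3$.

## Appendix: Proofs

### A.1. Proof of Lemma 1

The first term of (5) is bounded by $1/2$, and $E(Y^2\mid\boldsymbol X)=1+g_0^2$. Let $1_b$ be the indicator of $|\langle u\rangle|\le b$. As $\Gamma\to\infty$, we have $\phi(g_0)\to\phi(0)1_b$ almost everywhere, so

$$\Gamma^{-2}\sigma(\psi)\to\phi(0)\,\big\|\omega_{(0,b)}(|U|)\,\Pi[\psi1_b]\big\|_2 .$$

Divide the right side by $2b\,\phi(0)\|\omega_{(0,b)}(|U|)\|_2$ and let $b\to0$. The limit is $\|q_\psi(0,\boldsymbol Z)\|_2$, where

$$q_\psi=\sum_iE\{(\psi p_i)(U^*,\boldsymbol Z)\}\,p_i .$$

Here $(p_i)$ is the orthonormal basis of $\mathcal P_m$ formed from products of Legendre polynomials $P_j$, and $U^*=\pm1/2$ with equal probabilities, independently of $\boldsymbol Z$.

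Now $q_{\langle u\rangle}=0$, and $q_u$ is odd in $u$, so the limit is zero for these two functions. By the Christoffel–Darboux formula,

$$q_{z_k}(0,\boldsymbol z)=z_k\sum_{j<m}(2j+1)P_j(\tfrac12)P_j(0)=2m\,z_k\big\{P_m(\tfrac12)P_{m-1}(0)-P_{m-1}(\tfrac12)P_m(0)\big\}.$$

Exactly one of $P_{m-1}(0)$ and $P_m(0)$ is nonzero. Also $P_j(1/2)\ne0$ for every $j$, because

$$4^jP_j(\tfrac12)=\sum_i\binom ji^2(-1)^{j-i}3^i\equiv(-1)^j\pmod 3.$$

The limit for $z_k$ is therefore positive. Choose $b$ small, and then $\Gamma$ large. ∎

### A.2. Sampling errors in a slab

A *box* is a product of intervals $(a,a']$ in $Q$. The *slab* over a box $B$ is $[-1,1]\times B$. Let $h_k(B)$ be the side lengths and $h(B)$ their maximum. Let $\nu$ be the uniform probability on $Q$, and put $\lambda(B)=n\nu(B)$.

Write $B\sim_\theta A$ if, for each $k$, both endpoints of the $k$th side of $B$ are within $\theta h_k(A)$ of those of $A$. We call $\{B:B\sim_\theta A\}$ the *$\theta$-class* of $A$. Functions in $\Psi$ are always evaluated in the *standardized* coordinates that map $B$ onto $Q$.

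Let cases arrive at the times of a Poisson process of rate $n$. The sample consists of those that have arrived by the $n$th arrival time $s_n$, and $s_n\to1$ in probability. Cases over disjoint boxes are independent. All our bounds hold simultaneously for all times $s$ near 1, so they apply at $s_n$. Events of the form "for some $B$ and $s$" are projections of measurable sets, and we take the probability space to be complete.

Let $E_B$ denote expectation given $\boldsymbol Z\in B$, and let $\ell_B$ be the corresponding projection of $g$ on $\mathcal P_m$. Put

$$p_B=E_B\Phi(g-\ell_B),\qquad c_B(\psi)=E_B\{\psi\,\Phi(g-\ell_B)\}.$$

The projection is bounded in the maximum norm, uniformly in $B$. Hence (4) gives

$$|p_B-1/2|+\max_\psi|c_B(\psi)|\le C\|g-g_0\|_\infty.\tag{7}$$

Consider the $N$ cases over $B$ that have arrived by time $s$. Let $\hat E$ denote their average, $\hat p$ the proportion in class 1, and $\hat c(\psi)$ the sample covariance, with divisor $N$, of $\psi$ and the indicator of class 1. Let $\mathrm{err}(B,s)$ be the largest of

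$$N^{-1},\quad\Big|\frac N{s\lambda(B)}-1\Big|,\quad|\hat p-p_B|,\quad|\hat E\psi|,\quad|\hat Ex^2-\tfrac13|,\quad|\hat c(\psi)-c_B(\psi)|,$$

where $\psi\in\Psi$ and $x$ ranges over the $K$ standardized coordinates. Set it to infinity if the fit is not unique.

**Lemma 2.** *Suppose that $\|g-g_0\|_\infty\le1$.*

(i) *There is $C=C(K,m,g_0)$ such that, for every box $A$ and $0<y\le1$,*

$$\Pr\{\mathrm{err}(B,s)>y\text{ for some }B\sim_{1/4}A,\ |s-1|\le\tfrac14\}\le C\big/\big(y\sqrt{\lambda(A)}\big).$$

(ii) *Let $n,g,A,\theta$ vary along a sequence on which $\|g-g_0\|_\infty\to0$, $\lambda=\lambda(A)\to\infty$ and $\theta\to0$. Then, uniformly over $B\sim_\theta A$ and $|s-1|\le\theta$,*

$$\sqrt\lambda\,\{\hat c(\psi)-c_B(\psi)\}=G(\psi)+o_P(1),\qquad\sqrt\lambda\,\hat Eu=G'+o_P(1).$$

*The variables $G(\psi)$ and $G'$ do not depend on $(B,s)$. They are centered and asymptotically normal, and their variances tend to $\sigma^2(\psi)$ and $1/3$.*

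*Proof.* Map $A$ onto $Q$, and keep the cases that arrive by time 2 over the union of the boxes $B\sim_{1/4}A$. Let $\mathbb Gf$ be $\lambda^{-1/2}$ times the centered sum of $f$ over these cases. Let $1_{B,s}$ indicate that a case lies over $B$ and arrives by time $s$.

Consider the products $1_{B,s}f_1f_2$. Here $f_1$ is a monomial of degree at most $2m$ in the standardized coordinates of $B$, or the absolute value of one coordinate, and $f_2$ is $1$, $Y$ or $1\{Y\ge\ell(\boldsymbol X)\}$ with $\ell\in\mathcal P_m$. Each factor ranges over a Vapnik–Chervonenkis class. The products therefore have polynomial uniform covering numbers, with an envelope $C(1+|Y|)$ whose third moment is uniformly bounded.

Condition on the Poisson number of cases, whose mean is of order $\lambda$. For such classes, Theorems 2.14.1, 2.8.2 and 2.8.3 of van der Vaart and Wellner (1996) give a bounded expected supremum and asymptotic $L^2$-equicontinuity of the empirical process, uniformly in the underlying law. The fluctuation of the Poisson number adds the mean of $f$ times a variable with bounded second moment. Hence $E\|\mathbb G\|\le C$, and $\mathbb G$ is asymptotically $L^2$-equicontinuous along the sequence in (ii).

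We use three identities. First,

$$(\hat E-E_B)f=\frac{\sqrt\lambda}N\,\mathbb G\{1_{B,s}(f-E_Bf)\}.$$

Next, let $\boldsymbol p$ be the vector of orthonormal basis polynomials on the slab. Write $\ell_B=\boldsymbol p^T\beta$, and let $\hat\ell=\boldsymbol p^T\hat\beta$ be the sample fit. Then

$$\hat\beta-\beta=(\hat E\boldsymbol p\boldsymbol p^T)^{-1}(\hat E-E_B)\{\boldsymbol p\,(Y-\ell_B)\}.$$

Finally, with $\hat\ell$ held fixed under $E_B$, a Taylor expansion of $\Phi$ gives

$$\hat c(\psi)-c_B(\psi)=(\hat E-E_B)\big[\psi\,(1\{Y\ge\hat\ell\}-\hat p)\big]-E_B\{\psi\phi(g-\ell_B)\boldsymbol p^T\}(\hat\beta-\beta)+O(|\hat\beta-\beta|^2).$$

Similarly, $|\hat p-p_B|\le|(\hat E-E_B)1\{Y\ge\hat\ell\}|+C|\hat\beta-\beta|$.

If $\|\mathbb G\|/\sqrt\lambda$ is below a small constant, the Gram matrices are uniformly invertible and $\mathrm{err}(B,s)\le C(\|\mathbb G\|/\sqrt\lambda+1/\lambda)$. Markov's inequality gives (i).

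In (ii), we have $N/\lambda\to1$, $\beta\to0$, $\hat\beta\to0$ and $\hat p\to1/2$ in probability, uniformly in $(B,s)$. Since $Y$ has a bounded conditional density, $1\{Y\ge\hat\ell\}$ tends to $1\{Y\ge0\}$ in $L^2$. Equicontinuity and (4) now give the expansions, with $G(\psi)=\mathbb G(1_{A,1}f_\psi)$ and $G'=\mathbb G(1_{A,1}u)$. These are normalized compound Poisson sums whose summands have bounded third moments, and their variances have the stated limits. ∎

### A.3. A single split

For a standardized coordinate $x$, let $T(x)$ be the larger of its two absolute test statistics, divided by $\sqrt{12N}$.

**Lemma 3.** *There is an absolute constant $\kappa_0\in(0,1/4)$ with the following property. Suppose that $N^{-1}$, $|\hat p-1/2|$ and all the quantities $|\hat E\psi|$, $|\hat Ex^2-1/3|$, $|\hat c(\psi)|$ are at most $\kappa\le\kappa_0$. Then*

$$\tfrac12|\hat c(x)|\le T(x)\le3\{|\hat c(x)|+|\hat c(\langle x\rangle)|+|\hat Ex|\},\tag{8}$$

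*and the distance of the cut from the midpoint of the selected side is at most $\kappa$ times the length of that side.*

*Proof.* With $\hat q=1-\hat p$, the class means are $\bar x_1=\hat Ex+\hat c(x)/\hat p$ and $\bar x_2=\hat Ex-\hat c(x)/\hat q$. Their difference is $\hat c(x)/(\hat p\hat q)$. Their average is at most $2\kappa$ in absolute value when $\kappa_0$ is small, which proves the last assertion.

The mean absolute deviation in class $j$ is within $|\bar x_j|$ of the class mean of $|x|$. The two mean absolute deviations thus differ by at most

$$\{|\hat c(\langle x\rangle)|+|\hat c(x)|\}/(\hat p\hat q)+2|\hat Ex|.$$

Each statistic is the relevant difference times $\sqrt{N\hat p\hat q}$, divided by a pooled standard deviation. As $\kappa\to0$, the class means tend to 0 and the mean absolute deviations to $1/2$. The pooled variances then tend to $1/3$ and $1/12$, and $\hat p\hat q\to1/4$. In the limit, (8) holds with the constants 1 and 2 in place of $1/2$ and 3. ∎

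Call $B$ *regular* at time $s$ if $N\le2\lambda(B)$, the rule is well defined, and it cuts some $z_k$ within $\kappa h_k(B)$ of the midpoint.

Given $\rho,\Delta>0$ and $0\le\gamma\le1$, let $\mathcal G_\gamma$ be the set of $g$ such that $\|g-g_0\|_\infty\le\Delta$ and

$$|c_B(z_k)-\gamma h_k(B)|+|c_B(\langle z_k\rangle)|\le\rho\gamma h_k(B)\quad\text{for all }B\text{ and }k.\tag{9}$$

Put

$$\pi_B=|c_B(u)|+|c_B(\langle u\rangle)|,\qquad\mu(B)=\gamma h(B)\sqrt{\lambda(B)}.$$

Call $B$ *masked* if $\pi_B\le\rho\gamma h(B)+\lambda(B)^{-1/2}$. This property does not depend on the data.

**Lemma 4.** *For every $\delta>0$ there are a function $g_0$ of the form* (3), *$\rho\in(0,0.01]$ and $\theta_0\in(0,1/4]$ with the following property. For every $\kappa\in(0,\kappa_0]$ there are $\Delta,\lambda_0,C>0$ such that, for all $n$, all $\gamma\in[0,1]$, all $g\in\mathcal G_\gamma$ and all boxes $A$:*

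(i) *If $\lambda(A)\ge\lambda_0$, then with probability at least $1-\delta$, every masked $B\sim_{\theta_0}A$ is regular at every time $s$ with $|s-1|\le\theta_0$.*

(ii) *If $\gamma>0$, then with probability at least $1-C/\mu(A)$, every such $B$ is regular at every such time, and the side that is cut has length at least $h(B)/8$.*

*Proof.* Let $\xi$ be standard normal. Choose $\rho\le0.01$ so small that

$$\sup_{a\ge0}\Pr(|a+\xi|\le14\rho a+2\rho)\le\delta/8 .$$

This is possible because the event forces $|\xi|\ge a/2-1$, while for bounded $a$ it confines $\xi$ to a short interval. Choose $g_0$ by Lemma 1 with $R=144/(\rho\delta)$, and write $\sigma=\sigma(z_k)$.

Consider any sequence as in Lemma 2(ii), with $g\in\mathcal G_\gamma$ and $\gamma$ allowed to vary. Let $k$ index a longest side of $A$, and put $\mu=\mu(A)$. Eventually every masked $B\sim_\theta A$ satisfies

$$|\sqrt\lambda\,c_B(z_k)-\mu|\le2\rho\mu,\qquad\sqrt\lambda\,\pi_B\le2\rho\mu+2 .$$

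By (7) and Lemma 2(i), with probability tending to one the rule is well defined and (8) holds for all the pairs $(B,s)$. If $U$ is selected for one of them with $B$ masked, then $T(z_k)\le T(u)$, and so

$$|\mu+G(z_k)|\le14\rho\mu+W+o_P(1),\qquad W=12+6\{|G(u)|+|G(\langle u\rangle)|+|G'|\}.$$

We have $\limsup EW\le18\sigma/R$, whence $\limsup\Pr(W>\rho\sigma)\le\delta/8$. The distribution function of $G(z_k)/\sigma$ converges uniformly to $\Phi$. The upper limit of the probability that $U$ is selected for some masked $B$ is therefore at most $\delta/4$, whatever the behavior of $\mu$.

Since the sequence was arbitrary, there are $\theta_0,\Delta,\lambda_0$ for which the probability that the rule is undefined or selects $U$, for some masked $B\sim_{\theta_0}A$ and some $s$, is at most $\delta/2$. Note that $\theta_0$ does not depend on $\kappa$.

Given $\kappa$, reduce $\Delta$ until the right side of (7) is at most $\kappa/2$. Then increase $\lambda_0$ until the bound in Lemma 2(i), with $y=\kappa/2$, is at most $\delta/2$. Lemma 3 gives (i).

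For (ii), write $h=h(B)$. By enlarging $C$, we may assume that $\mu(A)$ is so large that $\lambda(B)^{-1/2}\le\rho\gamma h$. Apply Lemma 2(i) with $y=\min(\rho,\kappa)\gamma h(A)/4$, which is at most $\min(\kappa/2,\rho\gamma h)$. Outside an event of probability $C/\mu(A)$, Lemma 3 applies and gives

$$T(u)\le15\rho\gamma h,\qquad\max_kT(z_k)\ge\tfrac12(1-2\rho)\gamma h,\qquad T(z_k)\le3(1+\rho)\gamma h_k(B)+9\rho\gamma h .$$

As $\rho\le0.01$, some $z_k$ is selected, and it satisfies $3.03\,h_k(B)\ge0.4\,h$. ∎

### A.4. Repeated splits

The recursion below is of the kind used for fractal percolation (Chayes, Chayes and Durrett (1988)). It needs independence only between separated boxes, and never between a node and its descendants.

We fix the constants in the following order.

1. Put $\tau'=(1+2\tau)/4$, which lies in $(\tau,1/2)$, and $\chi=(1-2\tau')/2$. Choose $L\ge2$ with $2^{d+2-L}\le\chi$ and $\chi^{1/(L-1)}\ge2^{-\alpha/2}$.
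2. Put $M=(2d)^{L+1}$, $J=(2^{L+3}+1)^{2d}$ and $\delta=\alpha/(8M^3J^2)$. Take $g_0,\rho,\theta_0$ from Lemma 4.
3. Choose a positive $\theta\le\theta_0$ with $\theta<2^{-L-1}$, $(1+2\theta)^d\le2$, $(1-2\theta)^d\ge1/2$ and $\tau(1+2\theta)\le\tau'(1-2\theta)$.
4. Put $\theta'=2^{-L-1}\theta$ and $\kappa=\min\{\kappa_0,\theta'/(2L)\}$. Take $\Delta$ and $\lambda_0\ge1$ from Lemma 4. Put $\Lambda=2^{L+1}\lambda_0$ and $N_0=2^{L+2}\Lambda$.

From now on, all times satisfy $|s-1|\le\theta$. The *descendants* of a box at time $s$ are obtained by applying the rule repeatedly to its cases. Call $B$ *sound* if it and all its descendants of depth less than $L$ are regular. Its $2^L$ descendants of depth $L$ are then its *offspring*. A *dyadic part* of $A$ is a box obtained from $A$ by at most $L$ exact bisections. There are at most $M$ of these.

Suppose that $B\sim_{\theta'}A$ and that $B'$ is reached from $B$ by at most $L$ regular splits. Let $A'$ be reached from $A$ by the corresponding bisections. The endpoints of their $k$th sides differ by at most

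$$(\theta'+2L\kappa)h_k(A)\le2^{-L}\theta h_k(A),\qquad\text{so that}\quad B'\sim_\theta A'.\tag{10}$$

Taking $A=B$ shows that each offspring has between $2^{-L-1}$ and $2^{1-L}$ times the volume of $B$. Also, the $\theta$-class of any box $A'$ is covered by the $\theta'$-classes of at most $J$ of its members. To see this, round each endpoint toward that of $A'$ on a grid of mesh $\theta'h_k(A')/2$.

Say that $B$ *wins* at time $s$ if $\lambda(B)<\Lambda$, or if $B$ is sound and at most $2^d$ of its offspring fail to win. Otherwise it *loses*, or *0-loses*. For $j\ge1$, say that $B$ *$j$-loses* if it is sound and more than $2^d$ of its offspring $(j-1)$-lose. By induction on $j$,

$$\text{if }B\text{ loses, and it and its descendants of depth less than }jL\text{ are regular, then }B\ j\text{-loses.}\tag{11}$$

Call a box *hidden* if all its subboxes, including itself, are masked.

**Lemma 5.** *Let $g\in\mathcal G_\gamma$. Let $q_j(A)$ be the probability that some hidden $B\sim_{\theta'}A$ $j$-loses at some time. Then, for every box $A$, we have $q_0(A)\le2M\delta\le\alpha$ and $q_j(A)\le2^{-2^j}$ for all $j\geq0$.*

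*Proof.* If $\lambda(A)<\Lambda/2$, then $q_0(A)=0$. Now let $\lambda(A)\ge\Lambda/2$, and assume inductively that the bound on $q_0$ holds for boxes with at most half the volume of $A$. Suppose that a hidden $B\sim_{\theta'}A$ loses.

If $B$ is not sound, then by (10) a first irregular box among $B$ and its descendants lies in the $\theta$-class of a dyadic part of $A$. That box is masked, and every dyadic part has $\lambda\ge\lambda_0$. By Lemma 4(i), this case has probability at most $M\delta$.

Otherwise more than $2^d$ offspring lose. They are hidden, and they correspond to dyadic parts of depth $L$ with disjoint interiors. Closed boxes that meet pairwise have a common point, and at most $2^d$ boxes with disjoint interiors share a point. So two of these parts, $A'$ and $A''$, have disjoint closures. They are at least $2^{-L}h_k(A)$ apart in some coordinate $k$. Since $2\theta<2^{-L}$, the unions of their $\theta$-classes are disjoint.

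The event that some hidden member of the $\theta$-class of $A'$ loses at some time depends only on the cases over that union. It is thus independent of the same event for $A''$. By the covering and the induction hypothesis, each event has probability at most $2JM\delta$. Summing over the pairs gives

$$q_0(A)\le M\delta+M^2(2JM\delta)^2\le2M\delta .$$

For $j\ge1$ only the second case arises. With $\bar q_j=\sup_Aq_j(A)$, the same argument gives $\bar q_j\le M^2J^2\bar q_{j-1}^{\,2}$. Since $M^2J^2\bar q_0\le1/2$, it follows that $M^2J^2\bar q_j\le2^{-2^j}$. ∎

### A.5. From winning boxes to estimation error

**Lemma 6.** *There are $c,c'>0$ such that the following holds whenever $\|g-g_0\|_\infty\le c$. Suppose that the slab over $B_0$ is a node of the fully grown tree, that $\lambda(B_0)\ge\Lambda$, and that $B_0$ wins at time $s_n$. Then there is $\Omega\subset B_0$, with $\nu(\Omega)\ge c'\nu(B_0)n^{-\alpha/2}$, such that for every $\boldsymbol z\in\Omega$ and every unsmoothed estimate,*

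$$|\hat g(u,\boldsymbol z)-g(u,\boldsymbol z)|\ge c\quad\text{on a }u\text{-interval of length }c .$$

*If $K=2$ and $B_0=Q$, the same is true of every smoothed estimate.*

*Proof.* When $d=1$, let the *core* of an interval $B$ consist of its points at distance more than $\tau'h(B)$ from both ends. When $d\ge2$, let the core be the whole box.

Retain $B_0$. For each retained box with $\lambda\ge\Lambda$, retain those of its offspring that win and lie in its core. They occupy a fraction at least $1-2\tau'-2^{d+2-L}\ge\chi$ of it. The process ends after at most $1+\log_2n/(L-1)$ generations. The final boxes therefore have total measure at least $\chi n^{-\alpha/2}\nu(B_0)$. Let $\Omega$ be the union of their cores.

Each final box $B$ is an offspring of a regular box with $\lambda\le2^{L+1}\Lambda$. So at most $N_0$ cases lie over it, and its slab contains at most $N_0$ terminal nodes of any SUPPORT tree. If the tree stops above this slab, the slab lies in a single terminal node. Hence, for $\boldsymbol z$ in the core of $B$, an unsmoothed $\hat g(\cdot,\boldsymbol z)$ has at most $N_0$ polynomial pieces.

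Now let $d=1$ and $B_0=Q$, and let $B_0\supset B_1\supset\dots\supset B$ be the chain of retained intervals. The point $z$ is in the core of each. A terminal node that is neither a slab nor contained in the slab over $B$ must lie over an offspring $B'\ne B_{i+1}$ of some $B_i$. Since $\tau h(B')\le\tau'h(B_{i+1})$, its weight vanishes at $z$. All terminal slabs have the same weight in $u$ up to a constant factor, so their contributions combine into one term. The numerator of (2), as a function of $u$, is thus a sum of at most $N_0+1$ products of a weight and a polynomial of degree at most $r$.

In every case, the number of sign changes of $\hat g(\cdot,\boldsymbol z)$ is at most a constant $I=I(N_0,r,p)$. This is clear for unsmoothed estimates and for polynomial weights. For exponential weights, between consecutive endpoints of the supports the numerator has the form $\sum_iR_ie^{S_i}$, with rational $R_i,S_i$ of bounded degrees. Such a sum vanishes identically or has a bounded number of zeros. To see this, subdivide at the zeros of a nonzero $R_1$, divide by $R_1e^{S_1}$ and differentiate. This removes one term, and Rolle's theorem completes an induction.

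Choose $c>0$ and $I+2$ disjoint intervals of length $c$ on which $g_0$ alternates in sign and $|g_0|\ge2c$. On at least one of them, $\hat g(\cdot,\boldsymbol z)\,g_0\le0$ throughout. There $|\hat g-g_0|\ge2c$, and so $|\hat g-g|\ge c$. ∎

We now reduce $\Delta$ so that $\Delta\le c$. Lemmas 4 and 5 remain valid with the same constants.

### A.6. Proof of Theorem 1

By Lemma 6, the two inequalities hold for large $n$ whenever $Q$ wins at time $s_n$.

For $g=g_0$, (4) shows that $g\in\mathcal G_0$ and that every box is hidden. Lemma 5 gives $\Pr(Q\text{ loses})\le\alpha+o(1)$. This is the second assertion.

For the first, take $g=g_1$ with $\eta=0$, $0<\gamma\le1$ and $\|g_1-g_0\|_\infty\le\Delta$. Then $\ell_B=0$ for every $B$, and (6) gives

$$c_B(z_k)=\gamma h_k(B),\qquad c_B(\langle z_k\rangle)=0,\qquad\pi_B=0.$$

Thus $g\in\mathcal G_\gamma$ and every box is hidden.

Fix $j$. The boxes whose sides are all at least $4^{-jL}$ are covered by the $\theta$-classes of finitely many boxes $A$, each with $\mu(A)\to\infty$. By Lemma 4(ii), they are all regular with probability tending to one. A regular split leaves at least a quarter of the side to each subnode, so these boxes then include $Q$ and all its descendants of depth less than $jL$. By (11) and Lemma 5,

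$$\limsup_n\Pr(Q\text{ loses})\le2^{-2^j}.$$

Let $j\to\infty$. ∎

### A.7. Proof of Theorem 2

Take $g_1$ with $0<\gamma\le1$, $\eta>0$ and $\|g_1-g_0\|_\infty\le\Delta/2$. The ratio $\eta/\gamma$ is restricted in (13) below by constants that do not depend on $g_1$. Let $\mathcal O$ consist of the functions $g=g_1+e$ with $\|e\|_{C^1}<\zeta$, where $\zeta\le\Delta/2$ is chosen last.

*Step 1: Population covariances.* Constants in this step may depend on $g_1$, and $\partial_k$ is the derivative in the original coordinate $z_k$.

On any slab, $\ell_B$ is the projection of $e$, so $|\ell_B|\le C\zeta$. There $e$ is within $\zeta h_k(B)$ of a function free of $z_k$, and the projection of that function is also free of $z_k$. Hence $|\partial_k\ell_B|\le C\zeta$, and

$$|\partial_k\{\Phi(g-\ell_B)-\Phi(g_1)\}|\le C\zeta .$$

It follows that $c_B(z_k)$ and $c_B(\langle z_k\rangle)$ are within $C\zeta h_k(B)$ of their values $\gamma h_k(B)$ and 0 under $g_1$. So $g\in\mathcal G_\gamma$ if $\zeta$ is small.

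Let $\ell_{\boldsymbol z}$ be the projection of $e(\cdot,\boldsymbol z)$ on the polynomials in $u$ of degree at most $m$, and put

$$V(\boldsymbol z)=E\big[(U,\langle U\rangle)\,\Phi\{g(U,\boldsymbol z)-\ell_{\boldsymbol z}(U)\}\big].$$

By (6), $V(\boldsymbol z)-\eta(z_1,z_2)$ has $C^1$ norm at most $C\zeta$. If $C\zeta<\eta$, the $i$th component of $V$ has opposite signs on the faces $z_i=\pm1$, for $i=1,2$. By the Poincaré–Miranda theorem, $V$ has a zero $\boldsymbol z^*$ with any prescribed values of $z_3,\dots,z_d$.

For $\boldsymbol z\in B$, the function $e$ is within $C\zeta h(B)$ of $e(\cdot,\boldsymbol z)$ on the slab. So $|\ell_B-\ell_{\boldsymbol z}|\le C\zeta h(B)$ there, and $\pi_B\le\sup_B(|V_1|+|V_2|)+C\zeta h(B)$. For small $\zeta$, every zero $\boldsymbol z^*$ and every box $B$ therefore satisfy

$$\pi_B\le3\eta\sup_{\boldsymbol z\in B}|\boldsymbol z-\boldsymbol z^*|_\infty .\tag{12}$$

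*Step 2: Choice of constants.* Fix a zero $\boldsymbol z^*$. Call a box *round* if the ratio of its longest to its shortest side is at most 32. For round boxes, $\mu(B)$ is comparable to $\gamma\sqrt n\,h(B)^{1+d/2}$, with constants depending only on $d$.

For any $\mu_1>0$, consider the round boxes whose closures contain $\boldsymbol z^*$ and which satisfy $\mu_1/8\le\mu(B)\le\mu_1$. Their sides are all comparable. They are therefore covered by at most $C_*$ $\theta'$-classes, where $C_*$ depends only on $d$ and $\theta'$. Choose $j\ge1$ with $C_*2^{-2^j}\le\alpha/4$.

Let $\mathcal B$ be the family of round boxes with

$$\mu(B)\ge\mu_0,\qquad\sup_{\boldsymbol z\in B}|\boldsymbol z-\boldsymbol z^*|_\infty\le4^{jL}h(B).$$

For each $i$, the members with $2^{-i}<h(B)\le2^{1-i}$ are covered by the $\theta$-classes of a bounded number of such members. The bound depends only on $d,j,L$ and $\theta$. The sum of $1/\mu(A)$ over all these covering boxes is dominated by a geometric series, and is at most a constant times $1/\mu_0$.

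By Lemma 4(ii), we can thus choose $\mu_0$, independently of $n$, $\gamma$, $\eta$ and $g$, so that with probability at least $1-\alpha/4$ every masked $B\in\mathcal B$ is regular and has a side of length at least $h(B)/8$ cut. Put $\mu_1=8^{jL+1}\mu_0$, and require

$$3\cdot4^{jL}\eta\le\rho\gamma,\qquad3\mu_1\eta\le\gamma.\tag{13}$$

By (12) and the first inequality, every member of $\mathcal B$ is masked.

*Step 3: The branch through $\boldsymbol z^*$.* Work on the event just described, with $|s_n-1|\le\theta$ and with $n$ so large that $\mu(Q)>\mu_1$. Splitting a member $B$ of $\mathcal B$ creates sides of length at least $h(B)/32$, so both subnodes are round. It also reduces $h$ by a factor of at most 4, and $\mu$ by a factor between $\sqrt{4/3}$ and 8.

Follow a branch whose closures contain $\boldsymbol z^*$, and let $B^*$ be its first box with $\mu\le\mu_1$. By induction, the boxes leading to $B^*$, the box $B^*$ itself and its descendants of depth less than $jL$ all belong to $\mathcal B$ and are regular. For any $B\subset B^*$, (12) and (13) give

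$$\pi_B\le3\eta h(B^*)\le3\eta\mu_1\gamma^{-1}\lambda(B^*)^{-1/2}\le\lambda(B)^{-1/2}.$$

So $B^*$ is hidden. If it loses, then it $j$-loses by (11), and it belongs to one of the $C_*$ classes of Step 2. By Lemma 5, with probability at least $1-\alpha/2-o(1)$ the branch reaches a winning box $B^*$. For this box, $h(B^*)$ is of exact order $n^{-1/(d+2)}$ and $\nu(B^*)$ is of exact order $n^{-d/(d+2)}$. In particular, $\lambda(B^*)\to\infty$.

*Step 4: Summing over zeros.* Choose zeros whose last $d-2$ coordinates form a grid with spacing a large multiple of $n^{-1/(d+2)}$. When $d=2$, choose a single zero. The number of zeros is of order $n^{(d-2)/(d+2)}$, and their boxes $B^*$ are disjoint.

By Markov's inequality, at least half of these zeros yield winning boxes with probability at least $1-\alpha-o(1)$. Lemma 6 then gives $\mathrm{SUP}_n\ge c$ and, for some $c''>0$,

$$\mathrm{ISE}_n\ge c''\,n^{(d-2)/(d+2)}\,n^{-d/(d+2)}\,n^{-\alpha/2}=c''\,n^{-2/(K+1)-\alpha/2}.$$

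This exceeds the stated bound for large $n$. ∎

### A.8. Proof of Theorem 3

In this proof, boxes are subsets of $\mathcal X$. The assumptions imply $k_n/\log n\to\infty$. For any fixed $a>0$, with probability tending to one, every box of probability at least $ak_n/n$ contains $1+o(1)$ times its expected number of cases, uniformly. This follows from Chernoff's inequality, a union bound over boxes with corners on a grid of mesh $n^{-2}$, and inner and outer approximation. Applied to subboxes, it shows that the standardized empirical distribution in such a box converges weakly to the uniform distribution, uniformly over the boxes.

A node with more than $k_n$ cases thus has probability at least $k_n/(2n)$. Almost surely its fit is unique and its residuals are not all zero. They sum to zero, so both classes are nonempty. The pooled variances are positive because the regressor values are distinct.

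Let the larger class have proportion $q\ge1/2$. In a standardized coordinate, let $\bar x$ be the overall mean and $\bar x'$ the mean of the smaller class. The cut is at

$$\frac{\bar x}{2q}+\Big(1-\frac1{2q}\Big)\bar x',$$

which is at most $|\bar x|+1/2\le3/5$ in absolute value for large $n$. So each subnode receives at least a fifth of the side that is cut.

By induction, the side ratios of every node are at most 10. Every terminal node has probability between $k_n/(10n)$ and $2k_n/n$. Hence $\delta(t)$ is of exact order $(k_n/n)^{1/K}$ and $N_t$ is of exact order $k_n$. This gives (b), and (a) follows from the uniform continuity of the derivatives of $g$. The Gram matrices are uniformly close to those of uniform distributions on centered boxes of unit diameter with side ratios at most 10. These form a compact family of positive definite matrices, which gives (c). ∎
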